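# Choosing Whom to Enroll: Minimax Rates for Heterogeneous Structural Models in Experiments Drawn from a List

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the inference results of Farrell, Liang, and Misra (2021) can be improved when a randomized experiment enrolls $n$ customers, in expectation, chosen from a list of $N\ge n$ with known covariates. The model is a conditional mean with a known smooth link, bounded data, and $p$-Hölder parameter functions of $d$ covariates, with $p$ known. For averages of thrice differentiable functions of the parameters, we construct a design with error of order $n^{-1/2}+N^{-2p/d}$ on every list. In two-arm binary choice, for targets nonlinear in the response probabilities, no design does better on the worst list, and none improves the exponents on random lists with unknown density. If $N$ grows faster than $n^{d/(4p)}$, a follow-up on $o(n)$ listed customers corrects the usual cross-fitted estimator, giving asymptotic normality with the usual variance. The first stage may then converge at any known rate, however slow. Smoothness of the target cannot be dropped. For the gain from optimally targeting a binary treatment, without a margin condition, every sequential design on a random list of any length has worst-case error at least of order $\sqrt{\log n/n}$. We construct a design that attains this order once $N\ge n^{1+d/(2p)}$.

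**Keywords:** Experimental Design, Heterogeneity, Minimax Lower Bounds, Neyman Orthogonality, Multilevel Monte Carlo, Targeting

## 1 Introduction

This paper asks how much inference on heterogeneous structural models gains when the researcher chooses who takes part in the experiment. Farrell, Liang, and Misra (2021, henceforth FLM) turn the parameters of an economic model into functions $\theta_0(x)$ of observed characteristics, and give an orthogonal score for averages $\mu_0=E[H(X,\theta_0(X))]$. Their confidence intervals require that $\theta_0$ be learned at rate $o(n^{-1/4})$ and that $H$ be thrice differentiable. We examine how far these two requirements can be relaxed.

Consider their application, the loan mailing of Bertrand et al. (2010). The lender randomized the offers, and FLM use this to compute a nuisance matrix that would otherwise need estimating. A lender also controls which of the clients on file receive a letter. It can write to people who closely resemble one another, and so come near to observing one type of customer several times. FLM's random sampling scheme leaves this choice unused.

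The choice matters because the rate requirement is demanding. With smoothness $p$ and $d$ continuous covariates, FLM's bound for deep networks meets it when $p>d$. Higher-order corrections reach $p>d/4$ for standard functionals, and below $d/4$ root-$n$ estimation from a random sample generally fails.

Our first result covers conditional mean models with randomized treatments and smooth targets. We construct a design whose error is $n^{-1/2}+N^{-2p/d}$, so the dimension enters the rate only through the length of the list. Root-$n$ estimation is therefore possible at every smoothness once $N\ge\max\{n,n^{d/(4p)}\}$. Lower bounds for two-arm binary choice show that this threshold cannot be lowered in general. With a slightly longer list, a vanishingly small follow-up experiment restores FLM's normal limit after an arbitrarily slow first stage.

Our second result concerns the simplest target with a kink, the gain from showing an advertisement only to those whom it persuades. A random sample estimates it at a nonparametric rate. We show that with a long list the minimax rate is exactly $\sqrt{\log n/n}$. No list and no sequential enrollment rule removes the logarithm.

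Section 2 sets out the framework. Section 3 gives the design and the rates for smooth targets, and Section 4 treats inference. Section 5 studies targeting, Section 6 gives examples, and Section 7 concludes. Earlier work is discussed next to the result that it bears on. The appendices contain the proofs.

## 2 A Framework for Experiments Drawn from a List

A list contains covariates $x_1,\dots,x_N\in[0,1]^d$. Enrolling customer $i$ reveals a pair $(Y_i,T_i)$. Nobody can be enrolled twice, although a recorded pair may be reused. Given the list, the pairs are independent, $T_i$ has a known distribution that does not depend on $x_i$, and
$$E[Y_i\mid T_i=t]=G(\theta_0(x_i)'t). \tag{2.1}$$
This is FLM's model (2.3) under the randomization of their Remark 4. The targets are
$$\mu_N=\frac1N\sum_{i=1}^N H(x_i,\theta_0(x_i))\qquad\text{and}\qquad \mu_0=E[H(X,\theta_0(X))].$$
The second applies to a *random list*, meaning an i.i.d. sample from some distribution $P_X$.

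A *design* uses the list, external randomization, and the observations so far either to enroll another customer or to stop. It has *budget* $n$ if the expected number enrolled is at most $n$ under every distribution in the model. We take $1\le n\le N$. Enrolling all of a random list with $N=n$ is FLM's sampling scheme. *Error* always means root mean squared error.

It helps to express the target through a regression function. Define
$$\eta(\theta)=E[T\,G(\theta'T)],\qquad \Lambda(\theta)=\nabla\eta(\theta)=E[\dot G(\theta'T)TT'].$$
Then $Z_i=T_iY_i$ has mean $g_i=g(x_i)$, where $g=\eta\circ\theta_0$. Under the assumptions below $\eta$ is invertible, so
$$H(x,\theta_0(x))=F_x(g(x)),\qquad F_x(a)=H(x,\eta^{-1}(a)). \tag{2.2}$$
We write $F_i$ for $F_{x_i}$. The difficulty is that $F_i$ is nonlinear, while each $g_i$ can be measured only once.

## 3 Multilevel Enrollment for Smooth Targets

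The design combines three ideas. The first is a *replicate* of customer $i$, a weighted sum of the $Z_j$ of a few neighbors with weights that reproduce polynomials at $x_i$. Bounded weights come from the maximal determinant argument used for barycentric spanners (Awerbuch and Kleinberg, 2008). This frees us from any condition on how the covariates are distributed.

The second is a second-order score. Given a pilot value $a$ and two independent averages $V_i,\tilde V_i$ of very close replicates, set
$$\Phi_i(a)=F_i(a)+\nabla F_i(a)'(Z_i-a)+\tfrac12(Z_i-a)'\nabla^2F_i(a)(Z_i-a)-\tfrac12(Z_i-V_i)'\nabla^2F_i(a)(Z_i-\tilde V_i). \tag{3.1}$$
The last term removes the contribution of noise. Products of residuals from independent fits appear in Newey and Robins (2018) and Kline et al. (2020).

The third deals with cost. An accurate pilot needs many neighbors, which we cannot afford everywhere. As in multilevel Monte Carlo (Giles, 2015), we start from a crude pilot and estimate the change caused by each doubling of the pilot sample. Because the score is orthogonal, this change, summed over a whole segment of neighbors, has bounded second moment however large the segment is. Large segments can therefore be enrolled rarely. Appendix A gives the construction.

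### 3.1 Convergence Rates and Lower Bounds

We need one condition on the model and one on the target.

**Assumption 1.** (i) $Y$ and $T$ are bounded, $E[TT']$ is positive definite, and $G$ is infinitely differentiable with $\dot G>0$. (ii) For a known $p>0$, $\theta_0$ belongs to the following class $\mathcal H_p$. Its values lie in a compact convex set $\Theta$ with nonempty interior. Its derivatives of orders $1,\dots,\lceil p\rceil-1$ are bounded by $A>0$, and those of order $\lceil p\rceil-1$ are Hölder with exponent $p-\lceil p\rceil+1$ and constant $A$.

**Assumption 2.** $H$ is scalar and measurable. On an open set containing $\Theta$ it is thrice continuously differentiable in $\theta$, and $H$ and these derivatives are bounded uniformly in $(x,\theta)$.

Constants $c,C>0$ may depend on the fixed objects in our assumptions, but never on $n$, $N$, the list, or $P_X$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every list there is a design with budget $n$, depending neither on outcomes nor on $H$, and an estimator of $\mu_N$ with error at most*
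$$C\left(n^{-1/2}+N^{-2p/d}\right).$$
*For a random list from any $P_X$, the same bound holds for $\mu_0$.*

The lower bounds use the simplest version of FLM's application.

**Assumption 3.** $Y\in\{0,1\}$ and $T=(1,D)'$, where $D\in\{0,1\}$ is a fair coin. The response probabilities $q=(q_0,q_1)=(G(\theta_1),G(\theta_1+\theta_2))$ lie in $(0,1)^2$ for all $\theta\in\Theta$.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose $H$ does not depend on $x$ and, as a function of $q$, has a nonzero Hessian at a point corresponding to the interior of $\Theta$. The following bounds hold for all estimators and all designs with budget $n$, even if the design also chooses the arms sequentially.*

*(a) For each $N$ there is a list on which the worst-case error for $\mu_N$ over $\mathcal H_p$ is at least $c(n^{-1/2}+N^{-2p/d})$.*

*(b) For random lists and every $\varepsilon>0$, the worst-case error for $\mu_0$, over $\mathcal H_p$ and covariate densities between $1/2$ and $2$, is at least $c_\varepsilon(n^{-1/2}+N^{-2p/d-\varepsilon})$.*

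When $p<d/4$, enrolling $N^{4p/d}$ well-chosen customers thus gives the same worst-case rate as enrolling all $N$.

The terms in $N$ in Theorem 2 already apply when everyone is enrolled, and they rest on familiar ideas. Part (a) is the fixed-design obstruction known from variance estimation (Cai et al., 2009). Part (b) matches Poisson moments, as in Wu and Yang (2016), and its exponent is the one anticipated for rough densities by Robins et al. (2008). We claim no priority for that exponent. Our contribution in this section is that it can be reached while paying only $n^{-1/2}$ for the size of the experiment.

**Remark 1 (Other uses of design).** Work on selecting experimental units has largely sought smaller variance at a given rate. Examples are Zrnic and Candès (2024), Gao et al. (2026), and, for heterogeneity across sites, Hoshino (2026). Here selection changes the rate. Nested simulation attains root-$n$ for smooth functions of conditional means (Giles, 2015), but it assumes unlimited independent draws at each $x$. Theorem 1 needs only one draw per listed customer. ♣

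## 4 Bias Correction and Semiparametric Inference

We now return to FLM's estimator. With $w=(y,t,x)$, their score for (2.1) is
$$\psi(w,\theta)=H(x,\theta)+H_\theta(x,\theta)\Lambda(\theta)^{-1}t\,(y-G(\theta't)).$$
Split a random sample of size $n$ into a fixed number $S$ of equal folds, and fit $\hat\theta_s$ outside fold $s$, as in Chernozhukov et al. (2018). Let $\hat\mu$ and $\hat\Psi$ be the sample mean and variance of the cross-fitted scores. Let $\Psi$ be the variance of $\psi(W,\theta_0(X))$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\Psi>0$. Suppose each $\hat\theta_s$ takes values in $\Theta$ and $E\|\hat\theta_s-\theta_0\|_{L_2(X)}^2\le\rho_n^2$ for a known sequence $\rho_n\to0$. Suppose an independent random list of $N\ge n$ further customers from the same population is available, with $N/n^{d/(4p)}\to\infty$. Then there is a design on that list with budget $o(n)$, not depending on outcomes, and a statistic $\hat R$ such that*
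$$\hat\mu+\hat R=\frac1n\sum_{i=1}^n\psi(w_i,\theta_0(x_i))+o_p(n^{-1/2}),\qquad \sqrt n\,\hat\Psi^{-1/2}(\hat\mu+\hat R-\mu_0)\to_d\mathcal N(0,1),$$
*where the sum runs over the original sample.*

The follow-up shifts the center of FLM's interval and leaves its length unchanged. The first stage can be a deep network or any other learner.

**Remark 2 (Other routes below $n^{-1/4}$).** With a random sample and only an error guarantee for the first stage, the squared first-stage error cannot in general be removed (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Higher-order influence functions use smoothness to give root-$n$ inference when $p>d/4$ (Robins et al., 2008; Liu et al., 2017). Higher-order orthogonal scores, where they exist, permit slower polynomial rates (Bonhomme et al., 2024, 2026). Theorem 3 permits any rate and any $p>0$. Its price is the length of the list. ♣

## 5 Application: The Gain from Targeted Advertising

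FLM report that each advertising feature raises response for some customers and lowers it for others. Let $D$ indicate one such feature. The gain from showing it exactly to those it persuades is $\mu_0$ with
$$H(\theta)=(q_1-q_0)_+,\qquad a_+=\max\{a,0\}. \tag{5.1}$$
We impose no margin condition, so many customers may have effects at or near zero. Let $\mathcal R(n,N)$ be the minimax error for $\mu_0$ on random lists. The infimum is over estimators and designs with budget $n$, and the supremum is over $\theta_0\in\mathcal H_p$ and all $P_X$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, let $H$ be given by (5.1), and suppose some interior point of $\Theta$ has $\theta_2=0$. For all large $n$ and all $N\ge n$,*
$$c\left(\sqrt{\frac{\log n}{n}}+\frac{N^{-p/(2p+d)}}{\log N}\right)\le\mathcal R(n,N)\le C\left(\sqrt{\frac{\log n}{n}}+N^{-p/(2p+d)}\right).$$
*In particular, $\mathcal R(n,N)\asymp\sqrt{\log n/n}$ whenever $N\ge n^{1+d/(2p)}$. The lower bound holds even if $P_X$ is known to be uniform and the design chooses the arms sequentially.*

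At $N=n$ the rate is $n^{-p/(2p+d)}$ up to a logarithm, as for the $L_1$ norm in Lepski et al. (1999). Choosing whom to enroll therefore gives a polynomial gain at every smoothness.

The logarithm has a simple source. Finding the sign of an effect of size $\delta$ takes about $\delta^{-2}$ similar customers, and about $\log n$ dyadic sizes matter. A type with no effect cannot be told from one with effect $\delta$ until this cost has been paid. The budget must consequently be divided among all the sizes.

Hirano and Porter (2012) rule out regular estimators for targets like (5.1), which by itself does not rule out a root-$n$ rate. Luedtke and van der Laan (2016) obtain that rate under conditions on the estimated rule. In nested simulation, Giles and Goda (2019) obtain it under a margin condition, without which the standard multilevel bound is $(\log n)/\sqrt n$. Theorem 4 improves on that bound and shows that the remaining $\sqrt{\log n}$ is necessary. To our knowledge both statements are new even with unlimited exact replicates. Our reduction from many adaptively sampled types to one is in the spirit of Lee and Valiant (2021).

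## 6 Examples

**Personalized prices.** Let $H(\theta)=\max_r\pi(r,\theta)$ be maximized logit profit over a compact price interval, as in FLM. Suppose that for every $\theta\in\Theta$ the optimum is unique and interior, with negative second derivative. The implicit function theorem gives Assumption 2, so Theorems 1 and 3 apply. They also apply to the mean optimal price.

**Average coefficients and their dispersion.** In a two-arm logit, $H=\theta_2$ is a difference of log odds and is nonlinear in $q$. In the linear model, so is $H=\theta_2^2$. Theorems 1 and 2 give the exact worst-list rate for both. For Lipschitz functions of six covariates, root-$n$ estimation on every list is possible exactly when $N\gtrsim n^{3/2}$.

**Average treatment effects.** Here $H=q_1-q_0$ is linear in $q$, and a random sample suffices. This is why Theorem 2 requires a nonzero Hessian.

## 7 Conclusion

In the randomized model (2.1), a long enough list can replace FLM's first-stage rate requirement. It cannot fully replace smoothness of the target, since a kink costs exactly $\sqrt{\log n}$ however long the list.

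Several limits remain. Our designs use $p$, meet the budget in expectation, and have constants that we have not optimized. The lower bounds are for two arms, and richer treatments may carry extra information. Theorem 2(b) leaves a factor $N^{\varepsilon}$ and uses an unknown density. Theorem 4 leaves a factor $\log N$ on short lists.

## References

Awerbuch, B., and R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74.

Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bertrand, M., D. Karlan, S. Mullainathan, E. Shafir, and J. Zinman (2010). What's advertising content worth? *Quarterly Journal of Economics* 125.

Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

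Bonhomme, S., K. Jochmans, W. K. Newey, and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Cai, T. T., M. Levine, and L. Wang (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *Journal of Multivariate Analysis* 100.

Cai, T. T., and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Farrell, M. H., T. Liang, and S. Misra (2021). Deep learning for individual heterogeneity: An automatic inference framework. arXiv:2010.14694. We follow the numbering of this version.

Gao, J., et al. (2026). Budgeted active experimentation for treatment effect estimation from observational and randomized data. arXiv:2602.22021.

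Giles, M. B. (2015). Multilevel Monte Carlo methods. *Acta Numerica* 24.

Giles, M. B., and T. Goda (2019). Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI. *Statistics and Computing* 29.

Hirano, K., and J. R. Porter (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Hoshino, T. (2026). Identifying and measuring treatment-effect heterogeneity across sites through within-site randomization. arXiv:2610.15531.

Jin, J., and V. Syrgkanis (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Kline, P., R. Saggio, and M. Sølvsten (2020). Leave-out estimation of variance components. *Econometrica* 88.

Lee, J. C. H., and P. Valiant (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

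Liu, L., R. Mukherjee, W. K. Newey, and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Luedtke, A. R., and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

Newey, W. K., and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y., and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Zrnic, T., and E. J. Candès (2024). Active statistical inference. *ICML*.

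## A Proofs for the Multilevel Design

Since $\Lambda$ is everywhere positive definite, $\eta$ is a smooth diffeomorphism onto an open set. Hence $g$ lies in a fixed Hölder ball of order $p$. We multiply $F_x$ by a smooth cutoff equal to one near $\eta(\Theta)$. This preserves (2.2), and makes $F_x$ and its first three derivatives bounded on the whole space, uniformly in $x$. We write $\|\cdot\|_s$ for the $L_s$ norm of a random vector.

### A.1 Replicates

Let $Q$ be the number of monomials in $d$ variables of degree less than $p$.

**Lemma A.1.** *Any set of at least $Q$ customers in a cube of side $h$ contains an "anchor set" $\mathcal A$ of size $Q$ with the following property. For every $i$ in the original set there are weights $w_{ij}\in[-1,1]$ such that the replicate $\sum_{j\in\mathcal A}w_{ij}Z_j$ has mean within $Ch^p$ of $g_i$. The anchor set and the weights depend only on the covariates.*

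*Proof.* Let $b_i$ be the vector of monomials at $x_i$. Among the bases of the span of the $b_i$ formed from these vectors, choose one of maximal volume. By Cramer's rule, every $b_i$ has coordinates in $[-1,1]$ in this basis. Add customers with zero weight to reach size $Q$. The weights reproduce all polynomials of degree less than $p$, and on the cube $g$ is within $Ch^p$ of such a polynomial. ∎

Removing $\mathcal A$ and repeating gives independent, bounded replicates for every customer who remains.

### A.2 The Design

Fix an integer $k\ge1$, set $b=5Q+2$, and let $C_0=(2b)^{(2p+d)/d}$. We work in rounds. Round $r$ begins with a sublist of size $N_r$, where $N_0=N$. The rounds end when $N_r<C_0k^{1+d/(2p)}$.

In round $r$, let $m=k2^J$ be the largest number of this form not exceeding $N_r^{2p/(2p+d)}$. The choice of $C_0$ ensures $J\ge0$ and $N_r\ge2bm$.

1. *Blocks.* Cut $[0,1]^d$ into $\lfloor(N_r/(2bm))^{1/d}\rfloor^d$ equal cubes, of side $h_1$. Within each cube, form as many disjoint blocks of $bm$ customers as possible. At most $N_r/2$ customers are left out.

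2. *Coarse anchors.* Remove $m$ anchor sets in succession from each block. This leaves $2(2Q+1)m$ of its customers.

3. *Groups.* Cut the block's cube into $\lfloor(m/k)^{1/d}\rfloor^d$ equal subcubes, of side $h_2$. From the block's remaining customers, form disjoint groups of size $(2Q+1)k$, each within one subcube. Fewer than $(2Q+1)m$ customers are left out, so we can keep exactly $m/k=2^J$ groups.

4. *Fine anchors and centers.* Remove $2k$ anchor sets from each group. Its $k$ remaining members are *centers*. For a center $i$, let $V_i$ and $\tilde V_i$ average its first $k$ and its last $k$ fine replicates.

5. *Segments.* Number the groups of a block and attach $k$ of the coarse anchor sets to each. For $0\le l\le J$, partition the groups into consecutive runs of length $2^l$. A run, with its attached anchors, is a *level-$l$ segment*. Let $a_{il}$ average the $k2^l$ coarse replicates of center $i$ in its level-$l$ segment.

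The next round uses all members of the sublist who were not centers. At least $N_r/(2b)$ were centers, so
$$\sum_rN_r^{\alpha}\le C_\alpha N^\alpha\qquad\text{for every }\alpha>0. \tag{A.1}$$
The construction gives
$$h_2^p\le h_1^p\le C(m/N_r)^{p/d}\le Cm^{-1/2},\qquad h_2\le C(k/N_r)^{1/d}. \tag{A.2}$$
Lemma A.1 and the moment bound for averages of independent bounded variables then yield
$$\|a_{il}-g_i\|_6\le C(k2^l)^{-1/2},\qquad \|V_i-g_i\|_6+\|\tilde V_i-g_i\|_6\le Ck^{-1/2}. \tag{A.3}$$

For a level-$l$ segment $\sigma$, with sums running over its centers, define
$$\Delta_\sigma=\sum_{i\in\sigma}\Phi_i(a_{i0})\quad(l=0),\qquad \Delta_\sigma=\sum_{i\in\sigma}\{\Phi_i(a_{il})-\Phi_i(a_{i,l-1})\}\quad(l\ge1).$$
This quantity depends only on customers in $\sigma$. In every round, select each level-$l$ segment independently with probability
$$\pi_l=\frac{n\,2^{-l/2}}{4(3Q+1)N},$$
and enroll its members. With $B_\sigma$ indicating selection, the estimator is
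$$\tilde\mu=\frac1N\sum_r\sum_l\sum_{\sigma}\frac{B_\sigma}{\pi_l}\Delta_\sigma .$$
A segment has $3Q+1$ members per center, and nobody is a center in two rounds. Expected enrollment is therefore at most $(3Q+1)N\sum_l\pi_l\le n$.

### A.3 Proof of Theorem 1

**Proposition A.2.** *Let Assumption 1 hold with $p\le d/3$. Let $F_1,\dots,F_N$ be any functions that are uniformly bounded, together with their first three derivatives, on the ball of radius $Q\sup|Z|$. Put $z_i=|F_i(g_i)|+|\nabla F_i(g_i)|$ and $\zeta^4=N^{-1}\sum_iz_i^4$. Then*
$$\Big\|\tilde\mu-\frac1N\sum_iF_i(g_i)\Big\|_2\le C\left\{\frac{k^{1/2}\zeta+k^{-1/2}}{\sqrt n}+\Big(\frac kN\Big)^{2p/d}+N^{-3p/(2p+d)}+\frac{k^{1+d/(2p)}}N\right\}.$$

*Proof.* The terms of (3.1) that are quadratic in $Z_i$ cancel. So $\Phi_i(a)$ is affine in each of the independent variables $Z_i,V_i,\tilde V_i$, and its mean is found by substituting their means. Taylor's theorem gives, for fixed $a$,
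$$|E\Phi_i(a)-F_i(g_i)|\le C(|a-g_i|^3+h_2^{2p}). \tag{A.4}$$

*Bias.* The sum over levels telescopes, so $NE\tilde\mu$ is the sum of $E\Phi_i(a_{iJ})$ over all centers. The coarse anchors are independent of $(Z_i,V_i,\tilde V_i)$. By (A.2)–(A.4), a center in round $r$ has bias at most
$$C\{N_r^{-3p/(2p+d)}+(k/N_r)^{2p/d}\}.$$
Both exponents are below one, so (A.1) gives the two middle terms of the bound. Fewer than $C_0k^{1+d/(2p)}$ customers are never centers, which gives the last term.

*Levels $l\ge1$.* Condition on the coarse anchors and put $e_i=|a_{il}-a_{i,l-1}|$. The $i$th summand of $\Delta_\sigma$ is a polynomial in $(Z_i,V_i,\tilde V_i)$ with coefficients of size at most $Ce_i$, because $F_i$, $\nabla F_i$, and $\nabla^2F_i$ are bounded and Lipschitz.

Changing the observation of center $i$ changes $\Delta_\sigma$ by at most $Ce_i$. Changing one of the $2Qk$ fine anchors of a group changes it by at most $Ck^{-1}\sum e_i$, summed over that group. The Efron–Stein and Cauchy–Schwarz inequalities bound the conditional variance by $C\sum_{i\in\sigma}e_i^2$. By (A.3), this has expectation at most $C$.

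By (A.2)–(A.4), the conditional mean has $L_2$ norm at most $Ck2^l\{(k2^l)^{-3/2}+m^{-1}\}\le C$. Hence
$$E\Delta_\sigma^2\le C. \tag{A.5}$$

*Level $0$.* Condition on all anchors in $\sigma$, and now put $e_i=|a_{i0}-g_i|+|V_i-g_i|+|\tilde V_i-g_i|$. The summands are conditionally independent and affine in $Z_i$. The $i$th has mean $F_i(g_i)+O(e_i^2)$ and slope $\nabla F_i(g_i)+O(e_i)$. There are $k$ summands and $Ee_i^4\le Ck^{-2}$, so
$$E\Delta_\sigma^2\le C\Big(1+k\sum_{i\in\sigma}z_i^2\Big). \tag{A.6}$$

*Variance.* Within one round and level, segments are disjoint. The variance of $\sum_\sigma B_\sigma\Delta_\sigma/\pi_l$ is thus at most $\sum_\sigma E\Delta_\sigma^2/\pi_l$, and there are at most $N_r/(k2^l)$ terms. For $l\ge1$, (A.5) bounds the standard deviation by
$$C\sqrt{N/n}\;N_r^{1/2}k^{-1/2}2^{-l/4}.$$
For $l=0$, (A.6) and Cauchy–Schwarz bound it by
$$C\sqrt{N/n}\,\{N_r^{1/2}k^{-1/2}+k^{1/2}(N_rN)^{1/4}\zeta\}.$$
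Add over $l$ and $r$ by the triangle inequality, use (A.1), and divide by $N$. ∎

For Theorem 1, take $k=1$. If $p>d/3$, run the design with $p=d/3$, which is allowed because Hölder classes are nested, and note that $N^{-2/3}\le n^{-1/2}$. The term $N^{-3p/(2p+d)}$ is at most $N^{-2p/d}$ when $p\le d/4$, and at most $N^{-1/2}$ otherwise. Finally, on a random list $\|\mu_N-\mu_0\|_2\le CN^{-1/2}$. ∎

## B Proof of Theorem 2

We use the method of two priors (Tsybakov, 2009, Section 2.7.4). Suppose that under two priors the target lies, with probability tending to one, in two intervals a distance $\Delta$ apart. If the marginal laws of the data are within $1/2$ in total variation, then the worst-case error is at least $c\Delta$.

Fix a smooth $\varphi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one at the center. Given a partition into $M=h^{-d}$ equal cubic cells, let $\varphi_j$ be its rescaled copy on cell $j$. Let $q^\circ$ correspond to an interior point of $\Theta$. For small $c$, every function $q^\circ+\sum_j\beta_j\varphi_j$ with $|\beta_j|\le ch^p$ corresponds to a member of $\mathcal H_p$. We write $\bar H(q)$ for $H$.

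*The term $n^{-1/2}$.* The gradient of $\bar H$ is nonzero at some interior point. Take two constant functions there, a distance $cn^{-1/2}$ apart along the gradient. Each enrollment adds at most $Cc^2/n$ to the Kullback–Leibler divergence, so the total is at most $Cc^2$. Pinsker's inequality gives the bound.

This settles the cases $p\ge d/4$ and $N$ bounded. From now on let $p<d/4$ and $N\to\infty$. Choose $q^\circ$ and a unit vector $v$ with $v'\nabla^2\bar H(q^\circ)v\ne0$. Put $\delta=ch^p$ and
$$q(x)=q^\circ+\delta v\sum_j\xi_j\varphi_j(x).$$
Note that $\delta M^{-1/2}=o(\delta^2)$.

*Part (a).* Let $h=1/\lceil N^{1/d}\rceil$, and let the list consist of $N$ distinct cell centers. Compare $\xi\equiv0$ with independent fair signs $\xi_j$. In both cases a newly enrolled customer in arm $D$ responds with probability $q^\circ_D$, given the past. The data therefore have the same law. Under the second prior,
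$$\mu_N=\bar H(q^\circ)+\tfrac12\delta^2v'\nabla^2\bar H(q^\circ)v+o_p(\delta^2),$$
and $\delta^2\asymp N^{-2p/d}$.

*Part (b).* Set $\gamma=\varepsilon d/(2p)$ and $h=1/\lceil N^{(1+\gamma)/d}\rceil$, so that $\lambda=2N/M\asymp N^{-\gamma}$. Fix an integer $K>\max\{1,1/\gamma\}$ and distinct points $u_1,\dots,u_K\in[1,2]$. Solve the Vandermonde system
$$\sum_{s=1}^K\omega_su_s^r=\mathbb 1\{r=1\},\qquad r=1,\dots,K.$$
Choose a constant $\kappa>0$ so that $\nu_s=\kappa\omega_se^{\lambda u_s}$ satisfies $|\nu_s|\le1/2$.

Define two priors, labelled $\pm$, independently across cells. Draw $U_j$ uniformly from $\{u_1,\dots,u_K\}$. Given $U_j=u_s$, let $\xi_j$ be a fair sign with probability $1/2\pm\nu_s$, and zero otherwise. The covariate density on cell $j$ is $U_j/\bar U\in[1/2,2]$, where $\bar U=M^{-1}\sum_jU_j$. Taylor's theorem and the law of large numbers give
$$\frac{\mu_0-\bar H(q^\circ)}{\delta^2}\to_p\frac12v'\nabla^2\bar H(q^\circ)v\left(\int\varphi^2\right)\left(\frac12\pm\frac{\kappa}{\sum_su_s}\right).$$
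The two targets are thus separated by order $\delta^2\asymp N^{-2p/d-\varepsilon}$.

To compare the data, place a Poisson$(\lambda U_j)$ number of uniform points in each cell. With probability tending to one there are at least $N$ points, and then a random selection of $N$ of them is an i.i.d. list. Reveal all the points, and reveal $\xi_j$ in every cell with at least two points.

The whole experiment can be simulated from this information in the same way under both priors. Indeed, a customer alone in a cell responds with probability $q_D^\circ$, by symmetry of the sign.

The cell counts have the same law under both priors. The probability that a cell has $r$ points and $\xi_j\ne0$ differs between them by
$$\frac{2\kappa\lambda^r}{K\,r!}\sum_s\omega_su_s^r,$$
which vanishes for $2\le r\le K$. So only cells with more than $K$ points distinguish the priors. The total variation distance is at most $M(2\lambda)^{K+1}+o(1)=O(N^{1-\gamma K})+o(1)\to0$. ∎

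## C Proof of Theorem 3: Asymptotic Normality

As before we may take $p\le d/3$. The condition on $N$ survives this reduction because $N\ge n$.

Let $\hat g_s=\eta\circ\hat\theta_s$. Since $\nabla F_x(\eta(\theta))'=H_\theta(x,\theta)\Lambda(\theta)^{-1}$, for each fixed $\theta\in\Theta$ we have
$$E[\psi(W,\theta)\mid X=x]=F_x(\eta(\theta))+\nabla F_x(\eta(\theta))'(g(x)-\eta(\theta)).$$
Define the known function
$$R_x(a)=F_x(a)-\frac1S\sum_{s=1}^S\left\{F_x(\hat g_s(x))+\nabla F_x(\hat g_s(x))'(a-\hat g_s(x))\right\},$$
and let $R=\int R_x(g(x))\,dP_X(x)$. The score is bounded and Lipschitz in $\theta\in\Theta$. Chebyshev's inequality on each fold, conditional on the other folds, gives
$$\hat\mu+R=\frac1n\sum_{i=1}^n\psi(w_i,\theta_0(x_i))+O_p(\rho_n/\sqrt n).$$
The same two properties give $\hat\Psi\to_p\Psi$. It remains to estimate $R$ to within $o_p(n^{-1/2})$.

Choose integers $k\to\infty$ such that
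$$k=O(\log n),\qquad k^3\rho_n^2\to0,\qquad kn^{d/(4p)}/N\to0.$$
Condition on the original sample and the list. Let $\hat R$ be the estimator of Proposition A.2 for the functions $R_{x_i}$, with budget $n/\sqrt k$.

We have $|R_x(g(x))|+|\nabla R_x(g(x))|\le C\sum_s|\hat\theta_s(x)-\theta_0(x)|$, and the right side is bounded. Hence $E\zeta^4\le C\rho_n^2$, and the list average of $R_{x_i}(g_i)$ is $R+O_p(\rho_n/\sqrt N)$. By Proposition A.2, $\sqrt n$ times the conditional error of $\hat R$ for this average is at most
$$C\left\{k^{3/4}\zeta+k^{-1/4}+\Big(\frac{kn^{d/(4p)}}N\Big)^{2p/d}+\Big(\frac{n^{1/3+d/(6p)}}N\Big)^{3p/(2p+d)}+\frac{k^{1+d/(2p)}}{\sqrt n}\right\}.$$
The fourth term vanishes because $n^{1/3+d/(6p)}/N=(n/N)^{1/3}(n^{d/(4p)}/N)^{2/3}$. The others are $o_p(1)$ by the choice of $k$. The central limit theorem completes the proof. ∎

## D Proof of Theorem 4

### D.1 The Upper Bound

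We first solve the problem with unlimited replicates.

**Lemma D.1.** *A "site" is a distribution on $[-1,1]$, whose mean we denote by $a$. Suppose sites can be drawn independently from an unknown population, and independent observations can be drawn from any site. For $n\ge56$, a sequential procedure using at most $n$ observations in expectation estimates $E[a_+]$ with error at most $C\sqrt{\log n/n}$, where $C$ is universal.*

*Proof.* Let $L\ge1$ be the largest integer with $14L4^L\le n$. Then $4^{-L}\le C\log n/n$.

For $1\le l\le L$, define *test $l$* at a site as follows. Draw observations $O_1,O_2,\dots$ and set $W_t=\sum_{u\le t}(O_u-2^{-l})$. Stop at the first time $\tau_l$ at which
$$W_t\le-2^l,\qquad\text{or}\qquad W_t\ge L2^l,\qquad\text{or}\qquad t=L4^l.$$
Return $I_l=\mathbb 1\{W_{\tau_l}>0\}$, and put $I_0=0$.

Fix the site and write $y_l=2^la$. The walk has drift $\beta=2^{-l}(y_l-1)$, and $e^{-2\beta W_t}$ is a supermartingale by Hoeffding's lemma. Apply the maximal inequality at the boundaries and Hoeffding's inequality at time $L4^l$. This gives
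$$\begin{aligned}
P(I_l=0)&\le e^{-2(y_l-1)}+e^{-L(y_l-1)^2/2}\le2e^{-y_l/4}&&\text{if }y_l\ge2,\\
P(I_l=1)&\le e^{-2L(1-y_l)}+e^{-L(1-y_l)^2/2}\le2e^{-L(1-y_l)/4}&&\text{if }y_l\le1/2.
\end{aligned}\tag{D.1}$$

Since $-2^{l+1}\le W_{\tau_l}\le L2^{l+1}$, Wald's identity bounds $4^{-l}E\tau_l$ by $4$ if $y_l\le1/2$, and by $4L/y_l$ if $y_l\ge2$. At most two other levels exist, and at those $4^{-l}\tau_l\le L$. Hence, at every site,
$$\sum_{l=1}^L4^{-l}E\tau_l\le10L. \tag{D.2}$$

For each $l$, draw $4^{L-l}$ new sites. At each of them, run tests $l$ and $l-1$ on separate observations, and take the mean $\bar O$ of $4^l$ further observations. Average $(I_l-I_{l-1})\bar O$ over these sites, and add the $L$ averages. By (D.2), the expected cost is at most $4^L(10L+2.5L+L)\le n$.

The mean of the estimator telescopes to $E[aI_L]$. By (D.1), this is within $C2^{-L}$ of $E[a_+]$. The variance is at most
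$$4^{-L}E\Big[\sum_{l=1}^L(1+y_l^2)\,P(I_l\ne I_{l-1}\mid\text{site})\Big].$$
We bound the sum at each site. The term $l=1$ is at most $5$. For $l\ge2$, use (D.1) and $y_{l-1}=y_l/2$:

- Each level with $y_l\le1/2$ contributes at most $Ce^{-L/8}$, and there are at most $L$ of them.
- At most three levels have $1/2<y_l<4$, and each contributes at most $17$.
- Each level with $y_l\ge4$ contributes at most $4(1+y_l^2)e^{-y_l/8}$, and these terms have bounded sum because $y_l$ doubles.

The mean squared error is therefore at most $C4^{-L}$. ∎

Now carry out the grouping of Appendix A.2 with $k=1$ and the true $p$. Form replicates from the scalar $2(2D_i-1)Y_i$, whose mean is $q_1(x_i)-q_0(x_i)$. For a center $i$, let $a_i$ be the average of its $m$ coarse replicates. Give each of the fewer than $C_0$ other customers a single replicate equal to zero. By (A.3), (A.1), and the triangle inequality,
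$$\Big\|\frac1N\sum_i(a_i)_+-\mu_N\Big\|_2\le\frac CN\Big(1+\sum_rN_r^{1-p/(2p+d)}\Big)\le CN^{-p/(2p+d)}.$$

Condition on the list and on all pairs $(Y_i,T_i)$, whether revealed or not. Let a site be a uniformly drawn customer, and let an observation be one of that customer's replicates, drawn uniformly with replacement. The site has mean $a_i$. An observation is bounded by $2Q$ and needs at most $Q$ new enrollments.

After rescaling, Lemma D.1 with budget $n/Q$ estimates $N^{-1}\sum_i(a_i)_+$ with error at most $C\sqrt{\log n/n}$. Adding $\|\mu_N-\mu_0\|_2\le N^{-1/2}$ gives the upper bound.

### D.2 The Lower Bound for Lists of Any Length

Take $P_X$ uniform. Let $\bar q$ be the common response probability at an interior point with $\theta_2=0$, and put $c_0=\min\{\bar q,1-\bar q\}$. With the cells and bumps of Appendix B, set
$$q_0(x)=\bar q,\qquad q_1(x)=\bar q+c_0\sum_{j=1}^M\xi_j\varphi_j(x),\qquad|\xi_j|\le\bar\delta=ch^p\le\tfrac12.$$
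Then $\mu_0$ is a fixed positive multiple of $M^{-1}\sum_j(\xi_j)_+$.

Attach to cell $j$ a coin with values $\pm1$ and mean $\xi_j$. A treated response at $x$ in that cell can be simulated from one toss $O$, by drawing a Bernoulli variable with mean $\bar q+c_0\varphi_j(x)O$. An untreated response needs no toss. It therefore suffices to treat procedures that toss the coins adaptively, at most $N$ times in all and at most $n$ times in expectation.

We first bound what can be learned from one coin. Write $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

**Lemma D.2.** *Let $\tau$ be a bounded stopping time for the tosses of one coin. Let $P$ be the law of the stopped sequence when the coin is fair. Let $P_\delta$ be its law when the coin has mean $\pm\delta$ with a fair random sign, where $0<\delta\le1/2$. Then*
$$\mathrm{Hel}^2(P,P_\delta)\le C\,E_P\min\{1,\delta^4\tau^2\}.$$

*Proof.* Let $W_t$ be the sum of the first $t$ tosses, and put $\sigma=\min\{\tau,\lfloor\delta^{-2}\rfloor\}$. Under the mixture, toss $t+1$ has conditional mean $u_t=\delta\tanh(W_t\operatorname{artanh}\delta)$. Thus $|u_t|\le\min\{1/2,\,2\delta^2|W_t|\}$. The divergence of a fair toss from this one is $-\frac12\log(1-u_t^2)\le u_t^2$.

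Let $\mathrm{Hel}_\sigma$ be the Hellinger distance for the sequences stopped at $\sigma$. Its square is at most the Kullback–Leibler divergence, so the chain rule gives
$$\mathrm{Hel}_\sigma^2\le4\delta^4E_P\sum_{t<\sigma}W_t^2\le\delta^4E_PW_\sigma^4\le C\delta^4E_P\sigma^2.$$
The second step uses the martingale $W_t^4-\sum_{u<t}(6W_u^2+1)$, and the third is Burkholder's inequality.

Outside the event $\mathcal E=\{\tau>\delta^{-2}\}$, stopping at $\sigma$ and at $\tau$ give the same sequence. The event is determined at time $\sigma$, so $P_\delta(\mathcal E)\le2P(\mathcal E)+2\,\mathrm{Hel}_\sigma^2$. Therefore
$$\mathrm{Hel}^2(P,P_\delta)\le\mathrm{Hel}_\sigma^2+P(\mathcal E)+P_\delta(\mathcal E)\le3\,\mathrm{Hel}_\sigma^2+3P(\mathcal E).$$
Both $\delta^4\sigma^2$ and $\mathbb 1_{\mathcal E}$ are at most $\min\{1,\delta^4\tau^2\}$. ∎

*The priors.* Take $h=1/\lceil n^{1/(2p+d)}\rceil$ and $\delta_l=2^{-l}\bar\delta$. Let $L$ be the largest integer with $\delta_L\ge\sqrt{\log n/n}$. Since $p/(2p+d)<1/2$, we have $L\asymp\log n$. Put $\epsilon=c_1\sqrt{\log n/n}$ with $c_1\le1/2$, and $t_l=\epsilon/\delta_l\le1/2$.

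Under prior $s\in\{0,1\}$ the coins are independent. For each coin, draw $l$ uniformly from $\{1,\dots,L\}$. With probability $(1+st_l)/2$ let $\xi=\pm\delta_l$ with a fair sign, and otherwise let $\xi=0$.

The prior means of $M^{-1}\sum_j(\xi_j)_+$ differ by $\epsilon/4$. Its prior standard deviations are at most $\bar\delta/\sqrt M=O(n^{-1/2})=o(\epsilon)$. The targets are thus separated by order $\epsilon$.

*One coin.* For a bounded stopping time $\tau$, the stopped sequence has law
$$\bar P_s=\frac1L\sum_{l=1}^L\left\{\frac{P+P_{\delta_l}}2+\frac{st_l}2(P_{\delta_l}-P)\right\}$$
under prior $s$. Each term in braces is at least $(P+P_{\delta_l})/4$. Use joint convexity of the divergence, its bound by the $\chi^2$ divergence, and Lemma D.2:
$$\mathrm{KL}(\bar P_0\|\bar P_1)\le\frac2L\sum_lt_l^2\,\mathrm{Hel}^2(P,P_{\delta_l})\le\frac{C\epsilon^2}LE_P\sum_l\min\{\delta_l^{-2},\delta_l^2\tau^2\}\le\frac{C\epsilon^2}LE_P\tau. \tag{D.3}$$
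The last step holds because the summands are at most $\tau$ and decay geometrically on either side of $\delta_l^2=1/\tau$.

*All coins.* Generate every coin's sequence in advance, and let $\tau_j$ be the number of tosses of coin $j$ that the procedure reads. The procedure's choices contribute the same factors to the likelihood under both priors. The log likelihood ratio is therefore the sum, over coins, of the log likelihood ratios of their stopped sequences.

Fix the external randomness, including the list, and the sequences of all coins other than $j$. These are independent of coin $j$, and once they are fixed $\tau_j$ is a bounded stopping time for it. Apply (D.3) and average. Since $\xi_j=0$ has probability $1/2$ under prior $0$, the total divergence is at most
$$\frac{C\epsilon^2}L\sum_jE_0[\tau_j\mid\xi_j=0]\le\frac{2C\epsilon^2}L\sum_jE_0\tau_j\le\frac{2C\epsilon^2n}L\le C'c_1^2.$$
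For small $c_1$, Pinsker's inequality and the method of two priors give $\mathcal R(n,N)\ge c\sqrt{\log n/n}$.

### D.3 The Lower Bound in the Length of the List

This step follows Lepski et al. (1999). Keep the coin reduction, but take $h=1/\lceil N^{1/(2p+d)}\rceil$, so that $Nh^d\bar\delta^2\le1$. Let $K=2\lceil\log N\rceil$.

For every even $K$ there are two symmetric distributions on $[-1,1]$ whose first $K$ moments agree and whose mean absolute values differ by at least $c/K$ (Cai and Low, 2011, Lemma 1, with Bernstein's theorem on approximating $|x|$). Draw the $\xi_j/\bar\delta$ independently from one or the other. The targets are separated by order $\bar\delta/K$, since their standard deviations are $O(\bar\delta/\sqrt M)=o(\bar\delta/K)$.

Reveal one toss for each of the $n_j$ listed customers in cell $j$. Relative to fair tosses, the likelihood in that cell is $\prod_i(1+\xi_jO_i)$. Expand this product in the monomials of the $O_i$, which are orthonormal for fair tosses. The coefficients of degree at most $K$ have the same mean under both priors. The total variation distance in the cell is therefore at most
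$$\Big\{\sum_{r>K}\binom{n_j}r\bar\delta^{2r}\Big\}^{1/2}.$$
Since $E\binom{n_j}r\le(Nh^d)^r/r!$, this has expectation at most $(K!)^{-1/2}$ over the list. Summing over cells gives $M(K!)^{-1/2}\to0$. Hence $\mathcal R(n,N)\ge c\bar\delta/K\asymp N^{-p/(2p+d)}/\log N$. ∎
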